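# Exploration Noise Creates Nash Equilibria in Regularized General-Sum LQ Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a relative entropy-regularized linear-quadratic (LQ) game, every agent randomizes and observes only its own draws. We ask whether the agents can reuse these draws as a correlation device, and so sustain Nash Equilibria (NE) that the coupled Riccati equations miss. When the joint input matrices have full column rank, we give an exact answer. The Riccati solution is the only NE for every noise covariance if and only if a block-diagonal linear matrix inequality is feasible at each stage after the first. For a given nondegenerate covariance, we show that a negative value of an explicit determinant forces a continuum of NE, so multiplicity occurs on an open set of games. The additional NE can be non-Gaussian and can lower every agent's cost. We exhibit a game whose NE is unique without regularization and under strong regularization, but not in between, although policy optimization converges in three steps per stage at every level of regularization.

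## I. Introduction

Entropy regularization is used in multi-agent reinforcement learning to encourage exploration and to single out an equilibrium. Zaman, Aggarwal, Bastopcu and Başar [1] study it in relative entropy-regularized general-sum (ERGS) LQ games. They derive a linear Gaussian NE from coupled Riccati equations. For a large regularization parameter $\tau$, they obtain uniqueness and convergence of a Policy Optimization (PO) algorithm.

In their model, an agent observes the states and remembers *its own* past actions. Under deterministic policies this memory is redundant, but under regularization it is private information. The exploration noises are drawn independently, yet they become correlated once everyone has seen the state that they jointly produced. We ask when the agents can act on this correlation in equilibrium.

The answer determines the scope of the results in [1]. The dynamic programming argument there identifies the *feedback* equilibria. We show that its uniqueness conclusion for large $\tau$ holds in the whole admissible class. Its assertion that all NE are linear Gaussian does not, even when the Riccati solution is unique and PO converges to it.

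**Literature Review.** Memory of past states produces many NE in deterministic LQ games, and nondegenerate process noise removes this multiplicity for pure strategies [2], [3, Ch. 6]. Work on policy gradients [4], on exact uniqueness conditions [5], and on KL-regularized games [1], [6], [7] concerns feedback equilibria.

Correlation through private past actions is known in repeated games with finite action sets [8]. The closest work is that of Mailath, Matthews and Sekiguchi [9]. They give three finitely repeated examples in which private strategies produce new, and sometimes Pareto superior, outcomes.

In static quadratic games, monotonicity gives uniqueness under every information structure [10], and Gaussian correlated equilibria are described by covariance restrictions [11]. Miyashita and Ui [12] prove that their uniqueness condition is also necessary for undirected interactions. They use an exogenous signal structure, which they note is a knife-edge case. In our setting the signals must themselves be equilibrium actions. Their variances can then adjust to meet the knife-edge condition, which makes multiplicity robust. A similar adjustment determines the variance of sentiments in [13].

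The matrix arguments that we use come from the theory of diagonal stability [14]–[16].

**Contributions:**

1. We give a necessary and sufficient condition for uniqueness among all admissible policies, under all noise covariances (Theorem III.4). Sufficiency follows from the monotonicity argument, and the main content is necessity.
2. For a fixed covariance, we give an open condition for a continuum of NE (Theorem IV.1). We then construct non-Gaussian NE (Theorem IV.3).
3. We prove that nondegenerate two-stage games without regularization have no such equilibria, even in mixed strategies (Theorem IV.4). Regularization can therefore destroy uniqueness (Theorem IV.5).

**Notation:** Let $[N]=\{1,\dots,N\}$. A vector $z\in\mathbb R^{Np}$ has blocks $z^i=E_i^\top z\in\mathbb R^p$, and an $Np\times Np$ matrix $Z$ has $p\times p$ blocks $Z_{ij}$. The space of block-diagonal matrices $L=\operatorname{diag}(L_1,\dots,L_N)$ is $\mathcal D$. The symbols $\otimes$, $\circ$ and $\|\cdot\|$ denote the Kronecker product, the entrywise product and the spectral norm.

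## II. Problem Formulation

As in [1], the state $x_t\in\mathbb R^m$ and the controls $u^i_t\in\mathbb R^p$ satisfy

$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad B_t=[B_t^1\ \cdots\ B_t^N],\qquad 0\le t\le T-1,$$

where the $\omega_t\sim\mathcal N(0,\Sigma)$ are independent and $\Sigma\succeq0$. Agent $i$ knows $\mathcal I^i_t=(x_0,u^i_0,x_1,\dots,u^i_{t-1},x_t)$. Using private randomness, it draws $u_t^i$ from a Borel density $\pi^i_t(\cdot\mid\mathcal I^i_t)$. Densities are positive, as in [1, Eq. (5)], so all policy profiles have the same null sets of trajectories.

With $Q^i_t\succeq0$, $R^i_t\succ0$ and $\tau>0$, the cost of agent $i$ is $J^i=\mathbb E[\sum_{t<T}c^i_t+x_T^\top Q^i_Tx_T]$, where

$$c^i_t=x_t^\top Q^i_tx_t+(u^i_t)^\top R^i_tu^i_t+\tau\,\mathrm{KL}\big(\pi^i_t(\cdot\mid\mathcal I^i_t)\,\|\,\mathcal N(0,I)\big).$$

**Definition II.1.** A NE from the initial state $x_0$ is a profile with finite costs in which no agent can lower its cost by changing its own policy. Profiles that induce the same law of states and controls are identified.

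We next recall the Riccati solution. Put $\tilde R^i_t=\frac\tau2I+R^i_t$ and $P^i_T=Q^i_T$, and define backward in time

$$
\begin{aligned}
&M^i_t=B_t^\top P^i_{t+1}B_t+E_i\tilde R^i_tE_i^\top,\qquad E_i^\top\Phi_t=E_i^\top M^i_t,\qquad D^i_t=(\Phi_t)_{ii},\\
&E_i^\top\Phi_tK_t=-(B^i_t)^\top P^i_{t+1}A_t,\qquad K^i_t=E_i^\top K_t,\qquad F_t=A_t+B_tK_t,\\
&P^i_t=Q^i_t+(K^i_t)^\top\tilde R^i_tK^i_t+F_t^\top P^i_{t+1}F_t,\qquad S^{i*}_t=\tfrac\tau2(D^i_t)^{-1}.
\end{aligned}
$$

**Assumption II.2.** Every $\Phi_t$ is invertible.

This assumption holds throughout, so the recursion has exactly one solution. The *Riccati profile* is $u^i_t\sim\mathcal N(K^i_tx_t,S^{i*}_t)$. We write $S^*_t=\operatorname{diag}(S_t^{i*})$. None of these matrices depends on $\Sigma$.

We measure controls relative to the Riccati feedback. Let

$$v_t=u_t-K_tx_t,\qquad y_t=x_{t+1}-F_tx_t=B_tv_t+\omega_t .$$

The innovation $y_t$ is public at time $t+1$. The matrix $\Lambda^i_t=(K^i_t)^\top\tilde R^i_tE_i^\top+F_t^\top P^i_{t+1}B_t$ satisfies $\Lambda^i_tE_i=0$, by the equation for $K_t$. For square-integrable $x_t$ and $u_t$, expanding the squares gives

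$$\mathbb E[c^i_t+x_{t+1}^\top P^i_{t+1}x_{t+1}]=\mathbb E[x_t^\top P^i_tx_t+\ell^i_t]+\text{const},\tag{1}$$

where the constant does not depend on the policies, and

$$\ell^i_t=2x_t^\top\Lambda^i_tv_t+v_t^\top M^i_tv_t+\tau\log\pi^i_t(u^i_t\mid\mathcal I^i_t).$$

The Gibbs principle states that $\int(f+\tau\log\nu)\nu$ is uniquely minimized over densities by $\nu\propto e^{-f/\tau}$. Since $\Lambda^i_tE_i=0$, the a.s. unique minimizer of $\mathbb E\ell^i_t$ over $\pi^i_t$ is therefore

$$v^i_t\sim\mathcal N\Big(-(D^i_t)^{-1}\sum_{j\ne i}(\Phi_t)_{ij}\,\mathbb E[v^j_t\mid\mathcal I^i_t],\ S^{i*}_t\Big).\tag{2}$$

**Definition II.3.** A *continuation* from time $k$ with offsets $q\in\mathbb R^N$ is a profile of the game started at time $k$ that is a NE from every state $x_k$, with costs $x_k^\top P^i_kx_k+q^i$.

Suppose that the other agents follow a continuation from time $k$, possibly selected as a function of the states observed so far. Conditionally on the past, any policy of agent $i$ is a policy of the game started at $k$. Its remaining cost is thus at least $x_k^\top P^i_kx_k+q^i$, with equality if it also follows the continuation.

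By (1), this gives an **extension principle**. Policies for times $s,\dots,k-1$ yield a continuation from time $s$ if each agent minimizes $\mathbb E[\ell^i_s+\dots+\ell^i_{k-1}+q^i]$ against the others, and the minimum does not depend on $x_s$. In our constructions the conditional means grow at most linearly, so (1) applies to every deviation of finite cost.

In particular, a Riccati stage can be prepended to any continuation. Hence the Riccati profile is a NE, and every continuation extends to a NE of the full game.

## III. Nash Equilibrium Characterization

In this section we construct equilibria in which the agents act on their previous exploration noise. We then determine when such equilibria exist.

The construction uses a public fair coin that no single agent can bias, that is, a jointly controlled lottery [17]. The first lemma extracts one from the state. It is a purification result of the type in [18], and we prove it by the extreme point method of [19].

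**Lemma III.1.** *Let $y$ be a centered Gaussian vector whose support $\mathcal Y$ has dimension greater than $p$. Let $G_1,\dots,G_N:\mathcal Y\to\mathbb R^p$ be linear. There is a continuum of Borel maps $\varepsilon:\mathcal Y\to\{-1,1\}$, no two equal a.e., such that*

$$\mathbb E[\varepsilon(y)a(y)\mid G_iy]=0\quad\text{for every } i\in[N]\text{ and every affine function }a.$$

*Proof.* Let $\varphi$ be the density of $y$ on $\mathcal Y$, and fix a unit cube $\Omega\subset\mathcal Y$. Consider the functions $f\in L^\infty(\Omega)$ with $|f|\le1$ such that

$$\int_\Omega f(y)\,a(y)\,b(G_iy)\,\varphi(y)\,dy=0$$

for all $i$, all affine $a$ and all bounded Borel $b$. They form a nonempty, convex, weak-$*$ compact set, which has an extreme point $f$.

Suppose that $|f|\le1-\eta$ on a set $\Omega'\subset\Omega$ of positive measure, with $\eta>0$. Choose nonzero vectors $w_i\in\ker G_i$. If they are short enough, continuity of translation in $L^1$ shows that

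$$\Omega''=\Big\{y:\ y+\sum_ik_iw_i\in\Omega'\ \text{for all }k\in\{0,1,2\}^N\Big\}$$

has positive measure. Put $\nabla_wg=g(\cdot-w)-g$ and $h=\nabla_{w_1}^2\cdots\nabla_{w_N}^2\mathbf 1_{\Omega''}$.

The function $h$ is bounded and vanishes off $\Omega'$. It is nonzero, because each $\nabla_{w_i}$ is injective on $L^1$. The second difference of $a(y)b(G_iy)$ along $w_i$ vanishes, so $\int h(y)a(y)b(G_iy)\,dy=0$. Thus $f\pm\eta'h/\varphi$ are feasible for small $\eta'>0$, which contradicts extremality.

Hence $|f|=1$ a.e. on $\Omega$. To finish, partition $\mathcal Y$ into unit cubes and add the corresponding functions with arbitrary signs. ∎

The next lemma reduces the search for equilibria to two matrix equations.

**Lemma III.2.** *Let $1\le t\le T-1$ and $s=t-1$. Let $L,S\in\mathcal D$, with $S\succ0$ and $\operatorname{rank}(B_sSB_s^\top+\Sigma)>p$. For $\xi\sim\mathcal N(0,S)$ independent of $\omega_s$, put $X=\operatorname{Cov}(\xi\mid B_s\xi+\omega_s)$. Suppose that $LXL^\top\ne0$ and that, for all $i$,*

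$$(\Phi_tLX)_{ii}=0,\tag{3}$$

$$\tfrac\tau2S_i^{-1}=D^i_s+H_i,\qquad H_i:=S_i^{-1}(XL^\top M^i_tLX)_{ii}S_i^{-1}.\tag{4}$$

*Then every continuation from time $t+1$ extends to a continuum of continuations from time $s$. Compared with the extension by two Riccati stages, the cost of agent $i$ changes by*

$$\Delta^i=\tau\,\mathrm{KL}\big(\mathcal N(0,S_i)\|\mathcal N(0,S^{i*}_s)\big)+\sum_{j\ne i}\operatorname{Tr}\big((M^i_s)_{jj}(S_j-S^{j*}_s)\big)+\operatorname{Tr}(M^i_tLXL^\top).\tag{5}$$

*In particular, the game has a continuum of NE from every initial state.*

*Proof.* Write $y=B_s\xi+\omega_s$, $\mathbb E[\xi\mid y]=Gy$ and $r=\xi-Gy$. Then $r\sim\mathcal N(0,X)$ is independent of $y$, and $\operatorname{Cov}(r,\xi)=X$. Take $\varepsilon$ from Lemma III.1 with $G_i=E_i^\top G$. Prescribe

$$v^i_s=\xi^i\sim\mathcal N(0,S_i),\qquad v^i_t\sim\mathcal N\big(\varepsilon(y)L_ir^i,\ S^{i*}_t\big).$$

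This is admissible, because agent $i$ knows $y=y_s$ and $r^i=\xi^i-G_iy$ at time $t$.

Let agent $i$ deviate. Changing the density of $\xi^i$ does not change conditional expectations given $\xi^i$ or given $(\xi^i,y)$. We may therefore compute them under the prescribed law.

*Time $t$.* By (3), the centered, jointly Gaussian vectors $(\Phi_tLr)^i$ and $r^i$ are independent. Also $\sigma(\xi^i,y)=\sigma(r^i,y)$, and $y$ is independent of $r$. Hence

$$\sum_{j\ne i}(\Phi_t)_{ij}\,\mathbb E[v^j_t\mid\xi^i,y]=-\varepsilon(y)D^i_tL_ir^i .$$

By (2), the prescribed policy at time $t$ is optimal, whatever density agent $i$ used at time $s$. Under that policy, $\mathbb E\ell^i_t$ equals its Riccati value plus

$$\mathbb E\big[2\varepsilon(y)(F_sx_s+y)^\top\Lambda^i_tLr+r^\top L^\top M^i_tLr\big].\tag{6}$$

*Time $s$.* By Lemma III.1 and the independence of $r$ and $y$, the first term in (6) has zero conditional mean given $(G_iy,r)$. It therefore has zero conditional mean given $\xi^i=G_iy+r^i$.

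Given $\xi^i$, the vector $r$ has mean $XE_iS_i^{-1}\xi^i$ and constant covariance. So the second term in (6) has conditional mean $(\xi^i)^\top H_i\xi^i+\text{const}$.

The other agents' actions $\xi^j$ are centered and $\Lambda^i_sE_i=0$. Agent $i$ thus chooses the density $\nu$ of $\xi^i$ to minimize

$$\mathbb E\big[(\xi^i)^\top(D^i_s+H_i)\xi^i+\tau\log\nu(\xi^i)\big].$$

By the Gibbs principle and (4), the minimizer is $\mathcal N(0,S_i)$.

Under the prescribed profile, $\mathbb E\ell^i_s$ exceeds its Riccati value by the first two terms of (5), and (6) equals the third. None of them depends on $x_s$, so the extension principle applies. Finally, $\mathbb E[v_t\mid\xi,y]=\varepsilon(y)Lr$ and $Lr\neq0$ a.s., so different coins induce different laws. ∎

These equilibria use neither indifference nor off-path threats. Equation (3) says that the remembered noise forms a correlated equilibrium at time $t$. Equation (4) says that each agent, foreseeing this, chooses the required exploration covariance.

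**Definition III.3.** A matrix $\Phi$ is *block-stable* if $W\Phi+\Phi^\top W^\top\succ0$ for some $W\in\mathcal D$, not necessarily symmetric.

This is a linear matrix inequality in $W$. For $p=1$ and positive diagonal entries, it is Lyapunov diagonal stability.

**Theorem III.4.**

*(i) If $\Phi_1,\dots,\Phi_{T-1}$ are block-stable, then the Riccati profile is the only NE, for every $\Sigma\succeq0$ and every $x_0$.*

*(ii) Suppose that, for some $t\ge1$, $\Phi_t$ is not block-stable and $B_{t-1}$ has full column rank. Then for some $\Sigma\succeq0$ there is a continuum of NE from every $x_0$.*

*Proof.* (i) Take any NE. Its controls are square integrable, because its costs are finite. Suppose inductively that it agrees a.s. with the Riccati profile after time $t$. All profiles have the same null sets, so we may assume that it agrees everywhere.

By (1) and (2), $v^i_t$ is conditionally Gaussian with covariance $S^{i*}_t$. Its mean $z^i$ is square integrable and $\mathcal I^i_t$-measurable, and $\mathbb E[(\Phi_tz)^i\mid\mathcal I^i_t]=0$. For any $W\in\mathcal D$ it follows that

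$$\mathbb E[z^\top W\Phi_tz]=\sum_i\mathbb E\big[(z^i)^\top W_i(\Phi_tz)^i\big]=0 .$$

For $t\ge1$, block-stability gives $z=0$ a.s. For $t=0$, the vector $z$ is deterministic and $\Phi_0z=0$, so again $z=0$.

(ii) We have $N\ge2$, since for $N=1$ the matrix $\Phi_t$ is positive definite. The subspace $\{W\Phi_t+\Phi_t^\top W^\top:W\in\mathcal D\}$ misses the open cone of positive definite matrices. As in [14], [15], separation gives a nonzero $Y\succeq0$ with $\operatorname{Tr}(W\Phi_tY)=0$ for all $W\in\mathcal D$. Equivalently,

$$(\Phi_tY)_{ii}=0\quad\text{for all }i.\tag{7}$$

Put $s=t-1$, $L=I$ and $X=\eta Y$ with $\eta>0$. Then (3) holds, and (4) becomes

$$S_iD^i_sS_i-\tfrac\tau2S_i+\eta^2(YM^i_tY)_{ii}=0 .$$

At $\eta=0$ this has the solution $S^{i*}_s$. The derivative with respect to the symmetric matrix $S_i$ at that point is $\frac\tau2$ times the identity. For small $\eta$, the implicit function theorem gives a solution with $S\succ X$.

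It remains to realize $X$ as a conditional covariance. Set

$$V=S(S-X)^{-1}S-S\succeq0,\qquad\Sigma=B_sVB_s^\top .$$

Since $B_s$ is injective, observing $B_s\xi+\omega_s$ amounts to observing $\xi$ with noise $\mathcal N(0,V)$. The conditional covariance is $S-S(S+V)^{-1}S=X$, and the observation has rank $Np>p$. Lemma III.2 applies. ∎

The condition of [1] is $\tau>2\gamma_B^2\gamma_P^*(N-1)$, where $\gamma_B$ and $\gamma^*_P$ are the largest Frobenius norms of the $B^i_t$ and the $P^i_t$. It implies block-stability with $W=I$, because

$$z^\top\Phi_tz\ge\big(\tfrac\tau2-(N-1)\gamma_B^2\gamma_P^*\big)|z|^2 .$$

Part (ii) shows that, under the rank condition, block-stability is the weakest uniqueness condition that does not involve $\Sigma$.

## IV. Robust Multiplicity & Non-Gaussian Equilibria

The covariance in Theorem III.4(ii) was tuned to the game and may be singular. We now fix an arbitrary $\Sigma\succ0$ and let the exploration covariances adjust instead. For $1\le t\le T-1$, define

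$$\Gamma_t=B_{t-1}^\top\Sigma^{-1}B_{t-1},\qquad X^*_t=\big((S^*_{t-1})^{-1}+\Gamma_t\big)^{-1},\qquad \chi_t=\det\big[(X^*_t)_{ij}\otimes(\Phi_t)_{ij}\big]_{i,j\in[N]} .$$

The matrix $X_t^*$ is the posterior covariance of the previous exploration noise under the Riccati profile. For scalar controls, $\chi_t=\det(\Phi_t\circ X^*_t)$.

**Theorem IV.1.** *Let $\Sigma\succ0$ and $m>p$. If $\chi_t<0$ for some $t$, then there is a continuum of NE from every initial state. The same is true for all sufficiently small perturbations of the data $(A,B,Q,R,\Sigma,\tau)$.*

*Proof.* The hypotheses are open, so it suffices to solve (3)–(4) with $L\ne0$. We use the Brouwer degree [20]. Put $s=t-1$ and $\Gamma=\Gamma_t$.

For $\lambda\in[0,1]$ and $L,H\in\mathcal D$ with $H$ symmetric, set

$$S_i=\tfrac\tau2(D^i_s+H_i^+)^{-1},\qquad X=(S^{-1}+\lambda\Gamma)^{-1},\qquad Z=XS^{-1}=I-\lambda X\Gamma,$$

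where $H_i^+$ is the positive part of $H_i$. Define the continuous map $\Psi_\lambda(L,H)=(L',H')$ by

$$L_i'=\lambda(D^i_t)^{-1}(\Phi_tLX\Gamma)_{ii},\qquad H_i'=(Z^\top L^\top M^i_tLZ)_{ii}.$$

We have $H'\succeq0$ and

$$L_i-L_i'=(D^i_t)^{-1}(\Phi_tLX)_{ii}S_i^{-1}.\tag{8}$$

Hence the fixed points of $\Psi_1$ solve (3)–(4).

*The fixed points are bounded uniformly in $\lambda$.* Let $\gamma=1+\|\Gamma\|$. We have $X\preceq S\preceq I$, and

$$\hat X:=S^{-1/2}XS^{-1/2}=(I+\lambda S^{1/2}\Gamma S^{1/2})^{-1}$$

satisfies $\gamma^{-1}I\preceq\hat X\preceq I$. At a fixed point, the inequality $M^i_t\succeq\frac\tau2E_iE_i^\top$ gives

$$\tfrac\tau2S_i^{-1}\succeq H_i\succeq\tfrac\tau2Z_{ii}^\top L_i^\top L_iZ_{ii}.$$

Since $Z_{ii}S_i^{1/2}=S_i^{1/2}\hat X_{ii}$, this implies $\|L_iS_i^{1/2}\hat X_{ii}\|\le1$. Thus $\|LS^{1/2}\|\le\gamma$, and so $\|LX\|\le\gamma$. The equation $L=L'$ now bounds $L$. As $\|Z\|\le\gamma$, the equation $H=H'$ bounds $H$.

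*The index of the origin changes.* The origin is always a fixed point. The matrices $X$ and $S$ are continuous in $H$, and $H'=O(\|L\|^2)$. Hence $\mathrm{id}-\Psi_\lambda$ is differentiable at the origin. Its derivative acts as the identity on $H$, and on $L$ as the linear map (8) evaluated at $H=0$.

For $\lambda=0$, the origin is the only fixed point and has index $+1$. By homotopy invariance, $\mathrm{id}-\Psi_1$ has degree $+1$ on a large ball.

For $\lambda=1$, vectorizing (8) at $H=0$ gives the matrix

$$\operatorname{diag}\big((S^{i*}_s)^{-1}\otimes(D^i_t)^{-1}\big)\,\big[(X^*_t)_{ij}\otimes(\Phi_t)_{ij}\big].$$

Its determinant has the sign of $\chi_t$, so the origin has index $-1$. There must therefore be another fixed point. It has $L\ne0$, since $L=0$ forces $H=0$. Finally, $X\succ0$ and $\operatorname{rank}(B_sSB_s^\top+\Sigma)=m>p$, so Lemma III.2 applies. ∎

For two agents with scalar controls, the criterion reads

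$$\rho^2\,(\Phi_t)_{12}(\Phi_t)_{21}>D^1_tD^2_t,$$

where $\rho$ is the correlation coefficient of $X^*_t$. Riccati exploration then generates more correlation than (3) requires. In the new equilibria the agents explore less, by exactly the amount that restores equality.

For scalar controls, this robust criterion reaches the boundary found in Theorem III.4. The matrix argument below is a form of Kraaijevanger's [16].

**Corollary IV.2.** *Let $p=1$ and $t\geq1$, and let $B_{t-1}$ have full column rank. If $\Phi_t$ is not a limit of block-stable matrices, then there is a continuum of NE for a nonempty open set of covariances $\Sigma\succ0$.*

*Proof.* For some $\eta>0$, the matrix $\Phi_t+\eta I$ is not block-stable. Take $Y$ as in (7) for this matrix, and let $\alpha=\{i:Y_{ii}>0\}$. The principal submatrix of $\Phi_t\circ Y+\eta\operatorname{diag}(Y_{ii})$ on $\alpha$ annihilates the all-ones vector, so its determinant is zero.

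That determinant is a positive constant plus a positive combination of principal minors of $\Phi_t\circ Y$. So one such minor, on an index set $\beta$, is negative.

Let $X$ agree with $Y$ on $\beta\times\beta$ and with $I$ elsewhere. Then $\det(\Phi_t\circ X)<0$. After adding a small multiple of $I$ and rescaling, we also have $0\prec X\prec S^*_{t-1}$.

Put $\Gamma=X^{-1}-(S^*_{t-1})^{-1}$ and $\Sigma=B_{t-1}\Gamma^{-1}B_{t-1}^\top+\Pi$, where $\Pi$ is the orthogonal projector onto $\ker B_{t-1}^\top$. Then $\Gamma_t=\Gamma$ and $X^*_t=X$, so $\chi_t<0$. ∎

The policies constructed so far are conditionally Gaussian. Once two continuations have different costs, the earlier policies need not be.

**Theorem IV.3.** *Let $\Sigma\succ0$, and let $\sigma,\sigma'$ be continuations from time $k+1$ with offsets $q$ and $q+\Delta$. For every Borel set $\Omega=-\Omega\subset\mathbb R^m$, there is a NE that continues with $\sigma'$ if $y_k\in\Omega$ and with $\sigma$ otherwise, and in which $v^i_k$ has density*

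$$\nu_i(v)\propto\exp\Big(-\tfrac1\tau\big[v^\top D^i_kv+\Delta^ig_i(v)\big]\Big),\qquad g_i(v)=\mathbb P(y_k\in\Omega\mid v^i_k=v).\tag{9}$$

*If $\Omega$ is a ball, $\Delta^i\ne0$ and $B^i_k\ne0$, then $\nu_i$ is not Gaussian.*

*Proof.* The map $x\mapsto\mathbb P(x+\omega_k\in\Omega)$ is even and has a finite Lipschitz constant $c$. Consider tuples of even functions $g_i:\mathbb R^p\to[0,1]$ with Lipschitz constants at most $c\|B_k\|$. They form a convex set that is compact under locally uniform convergence.

Given such a tuple, define even densities by the first formula in (9). Then define a new tuple by the second formula, with independent $v_k^j\sim\nu_j$. This maps the set into itself, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point all $v^j_k$ are centered. Up to a constant independent of $x_k$, agent $i$ therefore minimizes

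$$\int\big(v^\top D^i_kv+\Delta^ig_i(v)+\tau\log\nu(v)\big)\nu(v)\,dv .$$

The minimizer is $\nu_i$, and the extension principle gives a NE.

If $\Omega$ is a ball, then $g_i$ is positive and bounded, and it tends to zero along any ray outside $\ker B^i_k$. So $g_i$ is not a polynomial, and $\nu_i$ is not Gaussian. ∎

### A. The Unregularized Game

Agents may also randomize voluntarily when $\tau=0$. We show that in two-stage games this gives no new equilibria. In this subsection the KL term is absent, policies are arbitrary Borel kernels, and the Riccati profile is deterministic.

**Theorem IV.4.** *Let $\tau=0$, $T=2$ and $\Sigma\succ0$, and let $B_0$ have full column rank. Then the Riccati profile is the only NE, whether or not $\Phi_1$ is block-stable.*

*Proof.* Fix a NE, and let $\nu=\bigotimes_i\nu_i$ be the law of $u_0$.

*Step 1: compact support.* Let $C_i(a)$ be the cost to agent $i$ of playing $u^i_0=a$ and then following its equilibrium policy. We have $C_i\ge J^i$ and $\int C_i\,d\nu_i=J^i$. Hence $a^\top R^i_0a\le C_i(a)=J^i$ for $\nu_i$-a.e. $a$, and $\nu$ has compact support.

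*Step 2: a Fredholm equation.* Given $x_1$, the law of $u_0$ is

$$\mathbb P_\theta(du)\propto e^{\theta^\top u}w(u)\,\nu(du),\qquad w(u)=e^{-u^\top\Gamma_1u/2},\qquad\theta=B_0^\top\Sigma^{-1}(x_1-A_0x_0).$$

Optimality at time $1$ gives $v^i_1=z^i(u^i_0,x_1)$, with $z$ square integrable and $\mathbb E[(\Phi_1z)^i\mid u^i_0,x_1]=0$. On $\bigoplus_iL^2(\nu_i;\mathbb R^p)$ define

$$(\mathcal K_\theta z)^i=(D^i_1)^{-1}\sum_{j\ne i}(\Phi_1)_{ij}\,\mathbb E_\theta[z^j\mid u^i].$$

The density $d\mathbb P_\theta/d\nu$ is bounded above and away from zero. So for a.e. $x_1$, the function $z(\cdot,x_1)$ belongs to this space and lies in $\ker(I+\mathcal K_\theta)$.

The operator $z^j\mapsto\mathbb E_\theta[z^j\mid u^i]$ has integral kernel

$$\frac{\int e^{\theta^\top u}w(u)\prod_{l\ne i,j}\nu_l(du^l)}{\int e^{\theta^\top u}w(u)\prod_{l\ne i}\nu_l(du^l)} .$$

Let $\theta$ be complex with small imaginary part. By compactness of the support, the real part of the denominator is bounded away from zero, uniformly in $u^i$ and locally uniformly in $\theta$. Thus $\mathcal K_\theta$ is an analytic family of Hilbert–Schmidt operators.

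The regularized determinant $\det_2(I+\mathcal K_\theta)$ is then analytic on $\mathbb R^{Np}$. It vanishes exactly when $\ker(I+\mathcal K_\theta)\neq\{0\}$ [21, Ch. 9].

*Step 3: the determinant is not identically zero.* Let $a$ be a point of maximal norm in the support of $\nu$. As $n\to\infty$, the product measures $\nu^n\propto e^{na^\top u}\nu$ converge weakly to the point mass at $a$.

The densities $d\mathbb P_{na}/d\nu^n=w/\int w\,d\nu^n$ are uniformly bounded above and away from zero. Their $L^2(\nu^n)$ distance from $1$ tends to zero. The same holds for the densities of the one-agent and two-agent marginals, which are conditional expectations of them.

Consequently, under $\mathbb P_{na}$, the density of each pair $(u^i,u^j)$ relative to the product of its marginals is within $\eta_n\to0$ of $1$, in $L^2$ of that product.

Suppose that $(I+\mathcal K_{na})z=0$. Taking expectations gives $\Phi_1\mathbb E_{na}z=0$, so $z$ is centered. By Cauchy–Schwarz,

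$$\|\mathbb E_{na}[z^j\mid u^i]\|_{L^2(\mathbb P_{na})}\le\eta_n\|z^j\|_{L^2(\mathbb P_{na})}\qquad(j\neq i).$$

For large $n$ this forces $z=0$.

*Step 4: conclusion.* The determinant therefore vanishes only on a Lebesgue null set. The vector $\theta$ has a density, because $B_0$ has full column rank. Hence $v_1=0$ a.s.

Since $x_1$ has a positive density given $u_0$, each agent still plays $v^j_1=0$ a.s. after a deviation by any other agent. By (1), each $\nu_i$ then minimizes $\mathbb E\ell^i_0$. Strict convexity makes $v_0$ deterministic with $\Phi_0v_0=0$, so $v_0=0$. ∎

The theorem also applies with $\tilde R^i_t$ in place of $R^i_t$. This is the auxiliary game used in the proof of [1, Theorem IV.2]. It has the same Riccati equations as the ERGS game, but it can have a single NE when the ERGS game has a continuum.

### B. A Game in Which Regularization Destroys Uniqueness

Take $N=m=3$, $p=1$, $A_t=0$, $B_t=I$ and $R^i_t=1$. Let $Q^i_t=w_iw_i^\top$, where $w_i^\top$ is the $i$th row of $I+O$, and

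$$O=10\begin{pmatrix}0&1&1\\1&0&0\\-1&0&0\end{pmatrix},\qquad\Sigma^{-1}=\begin{pmatrix}3&2&0\\2&3&0\\0&0&1\end{pmatrix}.$$

Then $K_t=0$, $P^i_t=Q^i_t$ and $\Phi_t=dI+O$, with $d=2+\tau/2$. Since $O^3=0$, Assumption II.2 holds for every $\tau\ge0$. The inner update of [1, Algorithm 1] is $K\mapsto-d^{-1}OK$, so it reaches the Riccati gain in three steps from any initialization.

**Theorem IV.5.** *In this game, from every initial state:*

1. *The NE is unique if $\tau=0$ and $T=2$. It is unique for every $T$ if $\tau>16$.*
2. *There is a continuum of NE if $1<\tau<4$ and $T\ge2$. This persists under small perturbations of the data.*
3. *For $\tau=2$ and $T\ge2$, some NE lowers every agent's cost by more than $\lfloor T/2\rfloor$, relative to the Riccati profile.*
4. *For $\tau=2$ and $T\ge3$, there is a NE in which every agent's first action is non-Gaussian. For large $T$, there is a NE in which agent 1's first action has a multimodal density.*

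*Proof.* 1) Apply Theorem IV.4 for $\tau=0$. For $\tau>16$ we have $d>10$, so $\Phi_t+\Phi_t^\top\succ0$ and Theorem III.4(i) applies.

2) Here $S^{i*}_t=\tau/(\tau+4)$. Under $X^*_t$, the third coordinate is uncorrelated with the others, and the first two have correlation $-\tau/(2\tau+2)$. Hence $\chi_t$ has the sign of $d^2-25\tau^2/(\tau+1)^2$. This is negative exactly when $(\tau-1)(\tau-4)<0$. Apply Theorem IV.1.

3) For $\tau=2$ we have $d=3$, $S^{i*}_t=\frac13$ and $M^i_t=w_iw_i^\top+2E_iE_i^\top$. Take

$$S=\operatorname{diag}\big(\tfrac3{11},\tfrac3{11},\tfrac13\big),\qquad L=\tfrac{91}{165}\operatorname{diag}(1,1,0).$$

The matrix $X=(S^{-1}+\Sigma^{-1})^{-1}$ has $X_{11}=X_{22}=\frac{15}{91}$, $X_{12}=-\frac3{10}X_{11}$ and $X_{13}=X_{23}=0$. Equation (3) holds because $3X_{11}+10X_{12}=0$. Further, $H_3=0$ and

$$H_1=H_2=\Big(\tfrac{11}3\cdot\tfrac{91}{165}\cdot\tfrac{15}{91}\Big)^2\big(2+(1-3)^2\big)=\tfrac23=\tfrac{11}3-3,$$

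so (4) holds. Using $L_1^2X_{11}=\frac{91}{1815}$, formula (5) gives

$$\Delta^1=\Delta^2=\log\tfrac{11}9-\tfrac2{11}-\tfrac{200}{33}+97\cdot\tfrac{91}{1815}<-1.17,$$

$$\Delta^3=-\tfrac{200}{33}+100\cdot\tfrac{91}{1815}<-1.04 .$$

Apply Lemma III.2 on $\lfloor T/2\rfloor$ disjoint pairs of consecutive stages.

4) Apply Theorem IV.3 with $k=0$. Let $\sigma$ be the Riccati continuation, and let $\sigma'$ contain $n=\lfloor(T-1)/2\rfloor$ of the pairs from part 3. Taking $\Omega$ to be a ball proves the first claim.

For the second, take $\Omega=\{y:|y^1|>1\}$. Then $g_1(v)=\mathbb P(|v+\omega_0^1|>1)$ does not depend on $n$, and $g_1''(0)>0$. The density $\nu_1$ is even, and

$$(\log\nu_1)''(0)=-3+\tfrac n2|\Delta^1|\,g_1''(0).$$

This is positive for large $n$, so $\nu_1$ has a strict local minimum at the origin and at least two modes. ∎

The gain in part 3 comes from the second term of (5). Each agent ignores the harm that its exploration does to the others. Having to act on its own noise one stage later makes exploration more costly to the agent itself, so agents 1 and 2 explore less and everyone benefits.

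## V. Conclusion & Future Work

The randomization induced by entropy regularization gives the agents a private correlation device. Under a rank condition, block-stability is exactly what prevents them from using it under every noise covariance. When block-stability fails, there can be a robust continuum of equilibria, including non-Gaussian ones and ones that Pareto dominate the output of PO.

Three questions remain open. For a fixed $\Sigma$, we do not decide uniqueness when block-stability fails but every $\chi_t$ is nonnegative. Theorem IV.4 is proved only for two stages. It is also unknown whether learning algorithms with recurrent policies, which can remember their own actions, converge to the equilibria constructed here.
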